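# Learning Adversarial MDPs with Hard Constraints without Trusting the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for constrained MDPs with adversarial losses deduce safety from a model of the environment, and their guarantee is void if the model is wrong. We show that the model can be removed from the safety guarantee while keeping the optimal dependence of the regret on the number of episodes $T$ and the safety margin $\rho$.

We give a polynomial-time wrapper around an *arbitrary* reinforcement learning algorithm designed for a fixed reward and no constraints. Given a baseline policy with margin $\rho$, the wrapper satisfies the constraints in all episodes with high probability, in *every* stationary episodic environment, Markov or not. Suppose that an adaptive adversary chooses losses linear in $d$ trajectory features, with bandit feedback. Then the regret against any feasible policy is $\widetilde O(d^{10}(\mathcal R+\sqrt{NT})/\rho)$. Here $\mathcal R$ is the regret that the wrapped algorithm actually incurs against that policy, and $N$ is the number of policies it deploys per run. Neither has to be known.

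We also obtain sublinear positive violation without strict feasibility, and the optimal horizon-independent violation $\widetilde O(1/\rho)$ without a baseline. Finally, we show that a term for policy changes is unavoidable.

## 1 Introduction

A constrained Markov decision process (CMDP) asks a learner to minimize losses while keeping expected costs below given thresholds (Altman, 1999). The constraints are *hard* if slack in one episode cannot make up for a violation in another.

Stradi et al. (2025) introduced the problem in which constraints are hard and stochastic while losses are adversarial. For tabular CMDPs with bandit feedback, they obtained $\widetilde O(\sqrt T)$ regret in three scenarios: sublinear positive violation, safety in every episode, and constant violation. They also proved that the last two require regret $\Omega(\sqrt T/\rho)$. Zuo and Stradi (2026) matched this rate for safe learning.

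These algorithms certify a policy by combining estimates for individual state-action pairs. This is valid only if the observed state is Markov. Consider two steps, each with one observed state and two actions. Let the second step cost $1$ if the two actions differ, and $0$ otherwise. After a long period of uniform play, a tabular learner estimates both second-step actions at $1/2$ and certifies every policy against the threshold $0.6$. Yet two deterministic policies have cost $1$.

States in applications are discretized, aggregated or partially observed, so we ask:

> *Can safety hold whether or not the model is correct, with the model affecting only the regret?*

For a fixed loss, one can change policy rarely and test each policy on its own episodes. Adversarial losses obstruct this plan. With bandit feedback, $\sqrt T$ regret requires polynomially many switches (Dekel et al., 2014), and testing that many policies is too expensive. We show that a learner can switch constantly while drawing on only polylogarithmically many policies. Appendix A discusses related work.

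### 1.1 Original contributions

Our algorithms wrap a *base algorithm* that tries to minimize a fixed linear objective. It knows nothing about constraints or adversaries, and it need not be correct.

In the first scenario, `SV-WRAP` keeps its positive violation within a prescribed budget in every environment. Its regret against a feasible policy is controlled by the realized performance of the base algorithm against that policy (Theorems 1 and 2). It starts the base algorithm only $\widetilde O(d^6)$ times.

In the second scenario, `S-WRAP` gives our main result (Theorems 3 and 4). It is safe in every environment and has the regret bound stated in the abstract. If the base algorithm's model is right, the regret is $\widetilde O(\sqrt T/\rho)$. If a wrong model makes the base algorithm lose an unknown amount $\zeta$ per episode, the regret grows by $\widetilde O(\zeta T/\rho)$ and the violation remains zero. Both bounds omit polynomial factors in the problem size.

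To our knowledge, this guarantee is new even for tabular CMDPs. It also gives the first safe $\sqrt T$-regret algorithm for adversarial linear CMDPs with bandit feedback, and that algorithm runs in polynomial time (Corollary 1).

In the third scenario, `CV-WRAP` has total violation $\widetilde O(1/\rho)$, where $\rho$ is now the Slater parameter. Stradi et al. (2025) obtain $\widetilde O(1/\rho^4)$. We prove that $1/\rho$ is optimal, and that our dependence on policy changes cannot be removed (Theorems 5–7).

The generality has a price. Our bounds are polynomials of high degree in the dimension, which includes the number of constraints. For a tabular CMDP known to be well specified, the earlier bounds have a better dependence on its size.

## 2 Preliminaries

Norms are Euclidean unless marked, and $\mathbb B$ is the unit ball. The notation $\widetilde O$ hides polynomials in the logarithms of the parameters.

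### 2.1 Constrained decision processes

Executing a policy $\pi\in\Pi$ produces a trajectory whose conditional law, given the past, depends only on $\pi$. **This is our only assumption on the dynamics and the costs.**

Each trajectory has an observed feature vector $\Phi\in\mathbb B\subset\mathbb R^d$ with unknown mean $\phi(\pi)$. We extend $\phi$ linearly to mixtures, and let $K$ be the closed convex hull of $\phi(\Pi)$.

Realized costs are included among the features. The $m$ constraints therefore have the known form $\langle c_i,u\rangle\le\alpha_i$, with $\|c_i\|\le1$ and $|\alpha_i|\le1$. Define
$$\operatorname{mar}(u)=\min_i(\alpha_i-\langle c_i,u\rangle),\qquad \operatorname{viol}(u)=[-\operatorname{mar}(u)]^+,\qquad \mathcal U=\{u\in\mathbb B:\operatorname{viol}(u)=0\}.$$
Both functions are $1$-Lipschitz, and $\operatorname{viol}$ is convex.

Episode $t\le T$ proceeds as follows.

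1. The learner chooses a finitely supported distribution $P_t$ on $\Pi$. Write $q_t=\phi(P_t)$.
2. The adversary, knowing the history and $P_t$, chooses $\theta_t\in\mathbb B$.
3. The learner draws and executes $\pi_t\sim P_t$. It observes the trajectory and a number $\ell_t\in[-1,1]$ with conditional mean $\langle\theta_t,\phi(\pi_t)\rangle$.

For the CMDPs of Stradi et al. (2025), let $\Phi$ list the visit indicators of the state-action pairs and the $m$ total costs. Then $d=|X||A|+m$, and the normalization holds after polynomial rescaling. This representation does not use the Markov property. For linear MDPs, replace the indicators by the features of each step.

### 2.2 The base algorithm

A *run* of the base algorithm $\mathcal A$ receives an objective $\vartheta\in\mathbb B$. It then repeatedly proposes a policy and receives a trajectory of that policy. A *block* is a maximal sequence of consecutive proposals of the same policy.

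If a run executes $\pi_1,\dots,\pi_n$ in blocks of lengths $n_1,n_2,\dots$, its *score* against $u$ is
$$\Big[\sum_{j\le n}\langle\vartheta,\phi(\pi_j)-u\rangle\Big]^++\sum_b\sqrt{n_b}.$$
With $N$ blocks, the second term is at most $\sqrt{NT}$. Let
$$\mathcal B(u)=\sqrt T+\text{the largest score against }u\text{ of any run started by the wrapper}.$$
This is a random quantity, unknown to the learner. It is at most $4T$ on $\mathbb B$.

**Definition 1.** For $\Gamma\ge1$, algorithm $\mathcal A$ is *$\Gamma$-efficient* in an environment if the following holds. Given any objective, horizon $n$ and confidence $\delta'$, with probability $1-\delta'$ its score against every $u\in K$ is at most $\sqrt{\Gamma n}\operatorname{polylog}(n/\delta')$.

We assume efficiency only where we say so.

### 2.3 Online learning with hard constraints

Regret and cumulative positive violation are
$$R_T(u)=\sum_t\langle\theta_t,q_t-u\rangle,\qquad R_T=\max_{u\in K\cap\mathcal U}R_T(u),\qquad V_T=\sum_t\operatorname{viol}(q_t).$$
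We consider the three scenarios of Stradi et al. (2025).

- **Sublinear violation.** No strict feasibility is assumed, and the goal is $V_T=o(T)$.
- **Safety.** The learner knows a policy or finite mixture $\pi^\diamond$ and a number $\rho>0$ with $\operatorname{mar}(\phi(\pi^\diamond))\ge\rho$. It must be *safe*, meaning $V_T=0$.
- **Constant violation.** The Slater parameter $\rho^*=\max_{u\in K}\operatorname{mar}(u)$ is positive but unknown. The goal is a bound on $V_T$ independent of $T$.

## 3 Concentration bounds

Fix $\delta\in(0,1)$, and set $\iota=\ln(20T^2/\delta)$ and $\beta=4\sqrt\iota$. We use two inequalities, each failing with probability at most $\delta/(10T^2)$.

A Euclidean martingale $S_j$ with $S_0=0$ and increments of norm at most $b$ satisfies
$$\max_{j\le n}\|S_j\|\le b\sqrt{2n\iota}.\tag{1}$$
An adapted sequence $X_t\in[0,b]$, with conditional means $\mathbb E_tX_t$, satisfies
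$$\sum_{t\le n}\mathbb E_tX_t\le2\sum_{t\le n}X_t+2b\iota\qquad\text{for all }n.\tag{2}$$

Before the $k$-th step of a block, its *estimate* $\hat\phi$ is the average of its $k-1$ earlier feature vectors, or $0$ if $k=1$. Its *radius* is $r=\beta/\sqrt k$. The *clean event* is the event that all our applications of (1) and (2) succeed.

**Lemma 1.** The clean event has probability at least $1-\delta$. On it, $\|\hat\phi-\phi(\pi)\|\le r$ for every block estimate.

No estimate uses data from another policy.

## 4 Guaranteeing sublinear violation

`SV-WRAP` has two layers. The inner layer uses $\mathcal A$ to imitate a target feature vector. The outer layer chooses targets and changes them rarely. Both use the shallow-cut ellipsoid step.

**Lemma 2.** For every unit vector $w\in\mathbb R^n$, there is an explicit ellipsoid $o_w+A_w\mathbb B$ containing $\{z\in\mathbb B:\langle w,z\rangle\ge-1/(2n)\}$, with $0<\det A_w\le e^{-1/(24n)}$.

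**The inner layer.** To *shrink* an ellipsoid $\vartheta+A\mathbb B$ in direction $v$, take $w=A^\top v/\|A^\top v\|$ and replace $(\vartheta,A)$ by $(\vartheta+Ao_w,AA_w)$.

> **Algorithm 1: `TRACK`$(y,s)$**, with target $y$ and tolerance $s$.
>
> Start with an empty pool $Z$ and $(\vartheta,A)=(0,I)$. Before each episode:
>
> 1. While $\|\vartheta\|>1$, shrink in direction $-\vartheta$. If no run is open, open one with objective $\vartheta$ and set $G\equiv0$.
> 2. Let $\pi$ be the run's pending proposal, with estimate $\hat\phi$ and radius $r$. Set $v=\hat\phi-y$ and $e=\langle\vartheta,v\rangle+r$.
> 3. If $e\le\|A^\top v\|/(2d)$, store $(\pi,v,r)$ in $Z$, close the run, shrink in direction $v$, and return to step 1.
> 4. Choose $\chi\in\mathbb R_+^Z$ minimizing $\|v+\sum_b\chi_bv_b\|+\sum_b\chi_br_b$. Offer the mixture of $\pi$ and the pool policies with weights proportional to $(1,\chi)$.
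>
> If the mixture is used and its first entry is drawn, the episode is an *advance*. Give the trajectory to the run and add $\langle\vartheta,\hat\phi-u\rangle+r$ to the affine function $G(u)$, using the values from step 2. If now $G(y)>s$, *object* and return $G$.
>
> Other draws are *replays* and leave the tracker unchanged.

The tracker cancels the deviation of a proposal from $y$ by mixing in old policies. Either the remaining deviation can be charged to the base algorithm's regret against $y$, or the ellipsoid shrinks. Let $C=1+24d^2\ln T$.

**Lemma 3.** Suppose $\|y\|\le2$ and $s\ge2\beta$.

(a) `TRACK` opens at most $C$ runs. Whenever it offers a mixture, $0<e\le2\beta$. The sum of $e$ over its advances is at most $2Cs$.

(b) On the clean event, an offered mixture $Q$ with advance probability $p$ satisfies $\|\phi(Q)-y\|\le(2d+1)pe$.

(c) On the clean event, a returned function $G$ is $T$-Lipschitz and satisfies $G(u)\le4\beta\mathcal B(u)$ on $\mathbb B$.

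**The outer layer.** We work with points $x=(u,s)\in\mathbb R^D$, where $D=d+1$. The extra coordinate $s$ bounds how badly the base algorithm performs against $u$. An objection then gives the inequality $s\ge G(u)$, which can be used however bad the base algorithm is.

The inputs are a weight $\lambda\ge1$ and a budget $\overline{\mathcal B}\in[\sqrt T,4T]$. Set
$$\tau=\frac1{4D},\quad \varepsilon=\frac1{32D^{3/2}},\quad \xi=\frac{\varepsilon^2}{16},\quad \Delta=\frac{D\varepsilon^2}4,\quad \kappa=2^{26}\lambda D^7C,\quad \underline s=\beta\iota\sqrt T,\quad \overline s=4\beta\iota\overline{\mathcal B}.$$
Let $J$ be the least positive integer such that $J\Delta>\Lambda:=(D+2)\ln(2JT^2\kappa\overline s)$. Then $\Lambda=\widetilde O(d)$ and $J=\widetilde O(d^3)$. Put $M=2DCJ=\widetilde O(d^6)$. Runs are opened with horizon $T$ and confidence $\delta/M$.

The *known inequalities* are
$$\underline s\le s\le\overline s,\qquad \langle c_i,u\rangle\le\alpha_i+1/T\ \ (i\le m),\qquad \langle w,u\rangle\le2\ \ (\|w\|=1).$$
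We write each as $h(x)\ge0$ with $h$ affine.

The algorithm maintains a *frame* $(f_0,f)$, with $f=(f_1,\dots,f_D)$. This is a basis of the affine functions on $\mathbb R^D$. The value $f_0(x)$ will be a lower bound on the regret we can still afford against $x$. Write affine functions in this basis as
$$h=h^0f_0+\langle\vec h,f\rangle,\qquad\text{and in particular}\qquad 1=\sigma^0f_0+\langle\vec\sigma,f\rangle.$$
Likewise, $s^0$ is the coefficient of $f_0$ in the coordinate function $s$.

A nonzero $h$ is a *cut* if $h^0\le\|\vec h\|/(2D)$. To *apply* it, replace $f$ by $A_w^{-1}(f-o_wf_0)$, where $w=\vec h/\|\vec h\|$. If $\vec h=0$, use any unit vector $w$.

Let $\sigma(z)=\sigma^0+\langle\vec\sigma,z\rangle$. If the constant function $1$ is not a cut, then
$$\|\vec\sigma\|<2D\sigma^0,\qquad \sigma^0/2\le\sigma(z)\le3\sigma^0/2\quad\text{for }\|z\|\le\tau.\tag{3}$$
Let $\zeta_1,\dots,\zeta_{2D}$ be the signed standard basis vectors multiplied by $\tau$. The *probe* $x_k=(y_k,s_k)$ is the point where $(f_0,f)=(1,\zeta_k)/\sigma(\zeta_k)$. It exists because $(\sigma^0,\vec\sigma)$ is the first row of $F^{-1}$, where $F$ is the matrix with $(f_0,f)(x)=F(1,x)$.

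> **Algorithm 2: `SV-WRAP`$(\lambda,\overline{\mathcal B})$**
>
> Start with $f_0=3$ and $f=(u,s/\overline s)$. Halt after $J$ iterations. In each iteration, execute the first applicable case.
>
> 1. If the constant function $1$ is a cut, apply it.
> 2. If a probe violates a known inequality $h\ge0$, apply $h$.
> 3. If $\kappa s^0\ge1$, make a *deposit*: $f_0\leftarrow f_0+\kappa s$.
> 4. Otherwise play a *phase*. Start `TRACK`$(y_k,s_k)$ for every $k$, and set $a=0\in\mathbb R^D$. In each episode, set $z_t=-4a$ and
> $$\nu_t(k)=\frac{1-\|z_t\|_1/\tau}{2D}+\frac{[\langle z_t,\zeta_k\rangle]^+}{\tau^2},\qquad \mu_t(k)=\frac{\nu_t(k)\sigma(\zeta_k)}{\sigma(z_t)},\qquad \psi_t(k)=\frac{\sigma(z_t)\,\zeta_k}{2\tau^2\nu_t(k)}-\vec\sigma.$$
> Draw $k_t\sim\mu_t$, use the mixture of tracker $k_t$, and add $\ell_t\psi_t(k_t)$ to $a$.
>
>    End the phase when $\|a\|\ge\varepsilon$ or a tracker objects. With $\gamma=1-\xi+\|a\|^2$, update
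> $$(f_0,f)\leftarrow\big((\gamma+\|a\|^2)f_0+\langle a,f\rangle,\ \ \gamma f+af_0\big).\tag{4}$$
> If a tracker returned $G$, then also apply $h=s-G(u)$.

During a phase, $\|z_t\|_1\le4\sqrt D\varepsilon=\tau/2$. Hence $\nu_t$ is a distribution with $\nu_t(k)\ge1/(4D)$ and $\sum_k\nu_t(k)\zeta_k=z_t$. Since $\sigma$ is affine, $\mu_t$ is a distribution too.

Apart from calls to $\mathcal A$, the algorithm uses polynomially many arithmetic operations and second-order cone programs. We assume that these programs are solved exactly.

### 4.1 Cumulative positive constraints violation

**Theorem 1.** For every environment and base algorithm, `SV-WRAP` opens at most $M$ runs. On the clean event, its total violation over the episodes it plays is $\widetilde O(d^7\overline{\mathcal B})$.

In particular, if each run has at most $N$ blocks, only $\widetilde O(d^6N)$ distinct policies are ever executed.

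### 4.2 Cumulative regret

The rule $z_t=-4a$ deliberately overreacts to past losses. As a result, whenever the losses drift far enough to require new probes, the learner has made a profit. This profit is the term $2\|a\|^2$ below.

**Lemma 4.** We always have $\|a\|\le2\varepsilon$. On the clean event, at any time in a phase and for any $x=(u,s)$ with $\|f(x)\|\le f_0(x)$,
$$\sum_{t\text{ in the phase}}\big[\langle\theta_t,u-q_t\rangle-\lambda\operatorname{viol}(q_t)\big]\ \ge\ \langle a,f(x)\rangle+(2\|a\|^2-\xi)f_0(x).$$

Profits, cuts and deposits all increase $|\det F|$ geometrically. The determinant can grow only by a factor $e^{\Lambda}$, which bounds the number of phases and deposits.

**Theorem 2.** For every environment and base algorithm, the following holds on the clean event. If $u\in\mathcal U$ and $\mathcal B(u)\le\overline{\mathcal B}$, then `SV-WRAP` does not halt early, and
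$$R_T(u)+\lambda V_T\le\widetilde O\big(\lambda d^{10}\mathcal B(u)\big).$$
The same holds if the interaction is stopped at any earlier time.

The condition is automatic when $\overline{\mathcal B}=4T$.

If $\mathcal A$ is $\Gamma$-efficient, a union bound over the $M$ runs gives, with probability $1-\delta$,
$$\max_{u\in K}\mathcal B(u)=\widetilde O(\sqrt{\Gamma T}).\tag{5}$$
Interrupted runs are covered because the maximum score over $K$ is nondecreasing along a run. Taking $\lambda=1$ and a budget matching (5), we get $R_T,V_T=\widetilde O(d^{10}\sqrt{\Gamma T})$ whenever the problem is feasible.

## 5 Guaranteeing safety

Since `SV-WRAP` uses few policies, we can afford to test each one separately.

For a block $b$, let $N_b-1$ count its executions so far, including replays. Let $\tilde\phi_b$ be their average feature vector, or $0$ if there are none. We call these the *audit estimates*.

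> **Algorithm 3: `S-WRAP`$(\pi^\diamond,\rho)$**
>
> Start `SV-WRAP`$(2/\rho,4T)$. In episode $t$, let $Q_t$ be its pending distribution over blocks, and compute
> $$W_t=\sum_bQ_t(b)\frac{\beta}{\sqrt{N_b}},\qquad U_t=\operatorname{viol}\Big(\sum_bQ_t(b)\tilde\phi_b\Big)+W_t,\qquad g_t=\frac{\rho}{\rho+U_t}.$$
> With probability $g_t$, let `SV-WRAP` draw a policy and play the episode. Otherwise execute $\pi^\diamond$ and leave `SV-WRAP` paused. If it halts, use $\pi^\diamond$ from then on.

### 5.1 Safety property

**Theorem 3.** For every base algorithm and every environment in which $\pi^\diamond$ has margin at least $\rho$, `S-WRAP` is safe with probability at least $1-\delta$. This holds even if the losses are not linear in the features.

### 5.2 Cumulative regret

**Theorem 4.** For every base algorithm and every environment of Section 2.1, with probability at least $1-\delta$, `S-WRAP` satisfies
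$$R_T(u)\le\widetilde O\Big(\frac{d^{10}\,\mathcal B(u)}{\rho}\Big)\qquad\text{simultaneously for all }u\in\mathcal U.$$

The algorithm is given no bound on $\mathcal B$. For example, if the runs have $N$ blocks and regret at most $\sqrt{\Gamma T}+\zeta T$ against $u$, then
$$R_T(u)=\widetilde O\big(d^{10}(\sqrt{(\Gamma+N)T}+\zeta T)/\rho\big).$$

Combining Theorem 4 with (5) and the known base algorithms in Appendix G gives the following.

**Corollary 1.** In each case below, `S-WRAP` has the stated regret with high probability against adaptive adversaries. It remains safe if the assumption of that case is false.

(a) For linear CMDPs with feature dimension $p$, horizon $L$ and finitely many actions, the regret is $\widetilde O(\operatorname{poly}(p,L,m)\sqrt T/\rho)$ and the running time is polynomial. Tabular CMDPs are a special case.

(b) If all objectives $\langle\vartheta,\Phi\rangle$, after rescaling, lie in an eluder-condition class of Xiong et al. (2023), the regret is $\widetilde O(\sqrt T/\rho)$ up to polynomial factors in $d$ and the parameters of the class.

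(c) If an $\epsilon$-optimal policy for each objective can be learned from $n$ episodes with confidence $1-\delta/M$, the regret is $\widetilde O(d^{10}(n+\epsilon T+\sqrt T)/\rho)$.

## 6 Guaranteeing constant violation

Without a baseline, we first search for one. As in Stradi et al. (2025), the search plays a no-regret learner against a distribution over constraints.

> **Algorithm 4: `CV-WRAP`**
>
> For $n=2,4,8,\dots$:
>
> 1. Run `SV-WRAP`$(1,4n)$ with horizon $n$ and confidence $\delta/(2n)$. Let $\beta_n$ be the corresponding value of $\beta$.
> 2. Feed it the artificial losses $\langle\theta_t,\Phi_t\rangle$, with $\theta_t=\sum_ip_t(i)c_i$. Here $p_t$ is chosen by Hedge for the gains $\langle c_i,\Phi_t\rangle-\alpha_i$.
> 3. Set $\hat\rho=\operatorname{mar}(\frac1n\sum_t\Phi_t)-\beta_n/\sqrt n$. If $\hat\rho\ge\beta_n/\sqrt n$, end the search.
>
> Run `S-WRAP`$(\frac1n\sum_tP_t,\hat\rho)$ on the true losses, with confidence $\delta/2$.

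### 6.1 Cumulative violation and regret

**Theorem 5.** In every environment, with probability $1-\delta$, `CV-WRAP` has no violation after its search ends. If $\mathcal A$ is $\Gamma$-efficient and $\rho^*>0$, then with probability $1-2\delta$,
$$V_T=\widetilde O\Big(\frac{d^{20}\Gamma}{\rho^*}\Big),\qquad R_T=\widetilde O\Big(\frac{d^{20}\Gamma\sqrt T}{\rho^*}\Big).$$
The first bound does not depend on $T$, even logarithmically. Neither $\Gamma$ nor $\rho^*$ is an input.

### 6.2 Lower bounds

The rate $\sqrt T/\rho$ is optimal by the lower bound of Stradi et al. (2025). The dependence of the violation on $\rho^*$ is optimal as well.

**Theorem 6.** Let $\rho^*\le1/14$ and $T\ge(\rho^*)^{-2}$. There are two environments with Slater parameter $\rho^*$ such that every learner without a baseline has $V_T\ge1/(344\rho^*)$ with probability at least $1/4$ in one of them.

Next, the block term in $\mathcal B$ cannot be dropped. Thus safety without a trusted model can be strictly harder than ordinary safety.

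**Theorem 7.** Let $T\ge16$, let $N\in[\sqrt T,T^{3/4}]$ be an integer, and let $\delta\le1/2$. There is a family of environments with $d=2$, a fixed loss and a baseline of margin $1/2$ such that:

- some base algorithm has regret at most $\sqrt T$ for every objective, and $\mathcal B\le4N$ on $K$;
- some learner is safe on the family and has $R_T\le\sqrt T$;
- every learner with the guarantee of Theorem 3 has $\mathbb ER_T\ge N/4$ on some member.

# Appendix

Appendix A covers related work. Appendices B–F contain the proofs, in the order of the statements. Appendix G records the base algorithms taken from the literature.

## A Related works

**Hard constraints.** The closest works are Stradi et al. (2025) and Zuo and Stradi (2026), both for well-specified tabular CMDPs. We take the pessimistic mixture with a baseline from the former. Pausing the learner during baseline episodes, and the identity used to charge those episodes, appear in the latter.

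Kitamura et al. (2025) obtain safety in linear CMDPs with a fixed reward. Yu et al. (2026a,b) treat adversarial linear CMDPs with full information on the losses, and the first of these papers lists bandit feedback as open. Sridharan and Yoo (2024) give an oracle-based safe algorithm for fully observed losses and a realizable constraint class.

Testing an untrusted learner's policies without a model goes back at least to Thomas et al. (2015), who do not bound regret. Miryoosefi et al. (2019) reduce constraint satisfaction to reward maximization, with guarantees for the final mixture.

**Adversarial losses.** Liu et al. (2025) relate adversarial and stochastic rewards through the decision-estimation coefficient. Liu et al. (2026) give an efficient $\sqrt T$ algorithm for unconstrained linear MDPs, in expectation and against oblivious adversaries. Building on Ito et al. (2019), they maintain an outer approximation of $K$ and either realize or cut off each of a few target points. Our algorithm shares this architecture. Theirs rebuilds its mixtures in every episode from linear-MDP confidence bounds, whereas we need few policies and no model.

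**Tools.** Sampling along ellipsoid axes comes from Abernethy et al. (2008), and homogeneous coordinates are used for bandits by Lee et al. (2020). Paying for errors with negative regret is an idea of Bubeck et al. (2017) and Agarwal et al. (2017). Shallow cuts are classical (Grötschel et al., 1988).

## B Omitted proofs for the clean event

Inequality (1) is Theorem 3.5 of Pinelis (1994). For (2), the bound $e^{-x}\le1-x/2$ on $[0,1]$ shows that $\exp\big(\sum_t(\mathbb E_tX_t/2-X_t)/b\big)$ is a supermartingale. Ville's inequality gives the claim.

**Proof of Lemma 1.** At most $T$ blocks receive a trajectory. Number them in the order of their first trajectory. Whether an episode is credited to a block is decided before its trajectory is drawn. The centered feature vectors credited to a block are therefore martingale differences of norm at most $2$.

For $2\le k\le T$, inequality (1) gives error at most $2\sqrt{2\iota/(k-1)}\le\beta/\sqrt k$. For $k=1$, the error is at most $1\le\beta$. The same argument applies to the audit estimates.

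This uses at most $2T^2$ inequalities. We use three more in each of at most $T$ phases, three in Appendix D, and two for a stage in Appendix E. The total is at most $10T^2$. ∎

## C Omitted proofs for sublinear violation

### C.1 Tracking

**Proof of Lemma 2.** Put $t=\langle w,z\rangle$, $b=1/(2n)$ and $\mu=1/(n+2)$. Every point of the set satisfies $\|z\|^2+\mu(t+b)(t-1)\le1$. Completing the square gives
$$\|z-tw\|^2+(1+\mu)\Big(t-\frac{\mu(1-b)}{2(1+\mu)}\Big)^2\le1+\mu b+\frac{\mu^2}4.$$
For this ellipsoid,
$$2\ln\det A_w\le n(\mu b+\mu^2/4)-\mu+\mu^2/2=-\mu/4\le-1/(12n).\qquad∎$$

**Proof of Lemma 3.** (a) Define
$$\Theta=\{\vartheta'\in\mathbb B:\ \langle\vartheta',v_b\rangle+r_b\ge0\text{ for all }b\in Z\}.$$
We claim that $\Theta\subseteq\vartheta+A\mathbb B$ throughout. Write $\vartheta'=\vartheta+Az$.

In step 1, every $\vartheta'\in\mathbb B$ satisfies $\langle-\vartheta,\vartheta'-\vartheta\rangle\ge0$. In step 3, the new constraint implies $\langle A^\top v,z\rangle\ge-e\ge-\|A^\top v\|/(2d)$, and $v\ne0$ because $r>0$. In both cases Lemma 2 preserves the inclusion.

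Since $\|v_b\|\le3$ and $r_b\ge\beta/\sqrt T$, the set $\Theta$ contains $\mathbb B/T$. Comparing volumes, there are at most $24d^2\ln T$ shrinks, and so at most $C$ runs.

In step 4, $e>\|A^\top v\|/(2d)\ge0$ and $e\le3+\beta\le2\beta$. The sum of $e$ over the advances of one run is $G(y)\le s+2\beta\le2s$.

(b) The constraints defining $\Theta$ hold strictly at $0$. Lagrange duality gives
$$\min_{\chi\ge0}\Big\{\Big\|v+\sum_b\chi_bv_b\Big\|+\sum_b\chi_br_b\Big\}=\max_{\vartheta'\in\Theta}\langle\vartheta',v\rangle\le\langle\vartheta,v\rangle+\|A^\top v\|.$$
With $p=1/(1+\sum_b\chi_b)$, Lemma 1 yields
$$\|\phi(Q)-y\|\le p\Big(\Big\|v+\sum_b\chi_bv_b\Big\|+\sum_b\chi_br_b+r\Big)\le p\,(e+\|A^\top v\|)\le(2d+1)pe.$$

(c) The function $G$ is a sum of at most $T$ affine functions with gradient $-\vartheta$. By Lemma 1,
$$G(u)\le\sum_j\langle\vartheta,\phi(\pi_j)-u\rangle+2\sum_jr_j.$$
Finally, $\sum_jr_j\le2\beta\sum_b\sqrt{n_b}$. ∎

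### C.2 Violation

**Proof of Theorem 1.** There are at most $J$ phases, each with $2D$ trackers. This gives at most $M$ runs.

Fix a phase, and let $Q_{t,k}$ be the mixture offered by tracker $k$. Put
$$\bar y_t=\sum_k\mu_t(k)y_k,\qquad \mathrm{dev}_t=\sum_k\mu_t(k)\|\phi(Q_{t,k})-y_k\|.$$
All probes satisfy the known inequalities, so
$$\|q_t-\bar y_t\|\le\mathrm{dev}_t,\qquad \operatorname{viol}(q_t)\le\mathrm{dev}_t+1/T.\tag{6}$$

Let $X_t$ be the selected tracker's value of $e$ if episode $t$ is an advance, and $0$ otherwise. Lemma 3 gives $\mathrm{dev}_t\le2D\,\mathbb E_tX_t$ and $\sum_tX_t\le2C\sum_ks_k$. Also $4\beta\iota\le4\underline s\le\sum_ks_k$. Hence (2) gives
$$\sum_t\mathrm{dev}_t\le10DC\sum_ks_k.\tag{7}$$
Since $s_k\le\overline s$, the total violation is at most $1+20JD^2C\overline s=\widetilde O(d^7\overline{\mathcal B})$. ∎

### C.3 Regret

By the definition of the probes, every affine $h$ satisfies
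$$\sigma(\zeta_k)h(x_k)=h^0+\langle\vec h,\zeta_k\rangle,\qquad\text{and hence}\qquad \vec h=\frac1{2\tau^2}\sum_k\sigma(\zeta_k)h(x_k)\,\zeta_k.\tag{8}$$

**Proof of Lemma 4.**

*Step 1: size of the errors.* Case 3 did not apply, so (8) gives $\sum_k\sigma(\zeta_k)s_k=2Ds^0<2D/\kappa$. Using (3), $s_k\ge\underline s$ and $\sum_k\sigma(\zeta_k)=2D\sigma^0$, we obtain
$$\sigma^0\sum_ks_k\le4D/\kappa,\qquad \sigma^0\underline s\le1/\kappa.$$
By (3) and $\nu_t(k)\ge1/(4D)$, we have $\|\psi_t(k)\|\le\Psi:=14D^2\sigma^0$. Together with (7),
$$\Psi\Big(\sum_t\mathrm{dev}_t+\underline s\Big)\le\frac{574D^4C}{\kappa}\le\eta:=\frac{\xi}{4\lambda}.\tag{9}$$
Write $b_t=\ell_t\psi_t(k_t)$. The bound $\Psi\underline s\le\eta$ holds deterministically, so $\sum_t\|b_t\|^2\le T\Psi^2\le\eta^2$. In particular, $\|a\|\le\varepsilon+\eta\le2\varepsilon$.

*Step 2: estimation.* Let $h_t(x)=\langle\theta_t,u-\bar y_t\rangle$. Apply (8) to the functions $\langle\theta_t,u\rangle$ and $1$. This gives
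$$\vec h_t=\sum_k\mu_t(k)\langle\theta_t,y_k\rangle\psi_t(k).$$
Averaging the first identity of (8) under $\nu_t$, and using $\sum_k\mu_t(k)h_t(x_k)=0$, gives $h_t^0=-\langle\vec h_t,z_t\rangle$.

The conditional mean $\mathbb E_tb_t$ is the displayed sum with $y_k$ replaced by $\phi(Q_{t,k})$. Thus $\|\mathbb E_tb_t-\vec h_t\|\le\Psi\,\mathrm{dev}_t$. Apply (1) to $b_t-\mathbb E_tb_t$ and to its inner product with $z_t$. Since $2\sqrt{2T\iota}\le\underline s$, inequality (9) gives
$$\Big\|\sum_t(b_t-\vec h_t)\Big\|\le\eta,\qquad \Big|\sum_t\langle b_t-\vec h_t,z_t\rangle\Big|\le\eta.$$

*Step 3: profit.* Since $z_t=-4\sum_{t'<t}b_{t'}$,
$$-\sum_t\langle b_t,z_t\rangle=2\|a\|^2-2\sum_t\|b_t\|^2\ge2\|a\|^2-2\eta^2.$$
Therefore, if $\|f(x)\|\le f_0(x)$,
$$\sum_th_t(x)\ge\langle a,f(x)\rangle+(2\|a\|^2-2\eta-2\eta^2)f_0(x).$$

By (6), the left side of the lemma is at least $\sum_th_t(x)-2\lambda(\sum_t\mathrm{dev}_t+\underline s)$. By (3),
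$$1=\sigma^0f_0(x)+\langle\vec\sigma,f(x)\rangle\le3D\sigma^0f_0(x).$$
So (9) bounds the subtracted term by $\lambda\eta f_0(x)$. Finally, $2\eta+2\eta^2+\lambda\eta\le\xi$. ∎

**Proof of Theorem 2.** Work on the clean event. Let $\mathcal X$ be the set of points satisfying the known inequalities and $s\ge G(u)$ for every $G$ returned during the execution. With $I$ the number of deposits so far, define
$$H(u,s)=3+I\kappa s+\sum_{t\text{ so far}}\big[\langle\theta_t,u-q_t\rangle-\lambda\operatorname{viol}(q_t)\big].$$
We show that every iteration increases $\ln|\det F|$ by at least $\Delta$ and preserves the invariant
$$\|f(x)\|\le f_0(x)\le H(x)\qquad\text{for all }x\in\mathcal X.\tag{10}$$
The invariant holds initially. It implies $f_0>0$ on $\mathcal X$, because $F$ is invertible.

*Cuts.* Let $h$ be a cut that is nonnegative on $\mathcal X$. For $x\in\mathcal X$, the point $z=f(x)/f_0(x)$ lies in $\mathbb B$ and satisfies
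$$\langle\vec h,z\rangle\ge-h^0\ge-\|\vec h\|/(2D).$$
If $\vec h=0$, then $h^0<0$ and $\mathcal X$ is empty. In either case, Lemma 2 shows that applying $h$ preserves (10) and gains at least $1/(24D)\ge2\Delta$.

Moreover, $h$ is a cut whenever it is negative at a point with $f_0>0$ and $\|f\|\le f_0/(2D)$. Probes are such points. This covers cases 1 and 2.

*Deposits.* Both $f_0$ and $H$ increase by $\kappa s$, which is positive on $\mathcal X$. The determinant is multiplied by $1+\kappa s^0\ge2$.

*Phases.* By Lemma 4, the new $f_0$ in (4) is at most the new $H$. For $z\in\mathbb B$, since $\gamma\ge1/2$,
$$\|\gamma z+a\|\le\frac{\|\gamma z+a\|^2+\gamma^2}{2\gamma}\le\gamma+\langle a,z\rangle+\|a\|^2.$$
So (10) is preserved. The same computation shows that $H\ge0$ on $\mathcal X$ in the middle of a phase.

Update (4) multiplies the determinant by
$$\gamma^D\big(\gamma+\|a\|^2-\|a\|^2/\gamma\big)\ge(1-\xi)^{D+1}(1+\|a\|^2)^D.$$
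The logarithm of this factor is at least $D\|a\|^2/2-4D\xi=D\|a\|^2/2-\Delta$. It is therefore at least $\Delta$ when $\|a\|\ge\varepsilon$, and at least $-\Delta$ always.

If tracker $k$ objects, then $h=s-G(u)$ is negative at $x_k$. Since $\|a\|\le\tau/4$ and $\gamma\in[0.99,1.01]$, the updated frame $(f_0',f')$ satisfies
$$f_0'(x_k)\ge0.9f_0(x_k),\qquad \|f'(x_k)\|\le1.3\tau f_0(x_k)\le f_0'(x_k)/(2D).$$
Thus $h$ is a cut in the updated frame, and the net gain is at least $\Delta$.

*Conclusion.* Let $u\in\mathcal U$ with $\mathcal B(u)\le\overline{\mathcal B}$, and put $x^\circ=(u,\,4\beta\iota\mathcal B(u)-1)$. Since $\iota\ge2$,
$$4\beta\iota\mathcal B(u)\ge4\beta\mathcal B(u)+\underline s+3.$$
By Lemma 3(c), the ball of radius $1/T$ around $x^\circ$ lies in $\mathcal X$.

On this ball, (10) bounds every $|f_i|$ by $3+J\kappa\overline s+3T\le2JT\kappa\overline s$. Hence each vector $(f_i(x^\circ),\nabla f_i)$ has norm at most $2JT^2\kappa\overline s$. These vectors form a matrix with determinant $\det F$.

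Initially $\det F=3/\overline s$. By Hadamard's inequality, $\ln|\det F|$ grows by at most $\Lambda$ in total. Since $J\Delta>\Lambda$, the algorithm does not complete $J$ iterations. Also $I\le\Lambda/\ln2$. Finally, $H(x^\circ)\ge0$ gives
$$R_T(u)+\lambda V_T\le3+8\Lambda\kappa\beta\iota\,\mathcal B(u)=\widetilde O(\lambda d^{10}\mathcal B(u)).\qquad∎$$

## D Omitted proofs for safety

**Proof of Theorem 3.** The concentration of the audit estimates does not involve the losses. It gives
$$\operatorname{viol}(\phi(Q_t))\le U_t\le\operatorname{viol}(\phi(Q_t))+2W_t.\tag{11}$$
Hence $\langle c_i,q_t\rangle-\alpha_i\le g_tU_t-(1-g_t)\rho=0$ for every $i$. ∎

**Proof of Theorem 4.** Let $\lambda=2/\rho\ge1$, and let $I_t$ indicate that `SV-WRAP` plays episode $t$. Its policy is drawn after $\theta_t$ and $I_t$ are determined. The episodes with $I_t=1$ therefore form a valid interaction with an adaptive adversary, and Theorem 2 applies to them.

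Since $2(1-g_t)=\lambda g_tU_t$,
$$R_T(u)\le\sum_tg_t\big[\langle\theta_t,\phi(Q_t)-u\rangle+\lambda U_t\big].$$
Apply (1) to $(g_t-I_t)\theta_t$ and to $(g_t-I_t)(\langle\theta_t,\phi(Q_t)\rangle+\lambda U_t)$, using $U_t\le2+\beta$. This replaces $g_t$ by $I_t$ at a cost of $\widetilde O(\lambda\sqrt T)$, uniformly in $u$. By (11) and Theorem 2,
$$R_T(u)\le\widetilde O(\lambda d^{10}\mathcal B(u))+2\lambda\sum_tI_tW_t.$$

By (2), $\sum_tI_tW_t\le2\beta S+2\beta\iota$, where $S$ sums $N_b^{-1/2}$ over the executions made by `SV-WRAP`. Advances contribute at most $2\mathcal B(u)$ per run. Each run adds at most one block to a pool, and the replays of that block contribute at most $2\sqrt T$. Thus $S\le4M\mathcal B(u)=\widetilde O(d^6\mathcal B(u))$. ∎

## E Omitted proofs for constant violation

**Proof of Theorem 5.** Consider a stage of length $n$, and let $\bar q=\frac1n\sum_tq_t\in K$. By (1),
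$$\Big\|\frac1n\sum_t\Phi_t-\bar q\Big\|\le\frac{\beta_n}{\sqrt n},\qquad \Big|\sum_t\langle\theta_t,\Phi_t-q_t\rangle\Big|\le\beta_n\sqrt n.$$
Hence $\operatorname{mar}(\bar q)-2\beta_n/\sqrt n\le\hat\rho\le\operatorname{mar}(\bar q)$. The baseline passed to `S-WRAP` thus has the claimed margin. The confidence parameters sum to at most $\delta$, so Theorem 3 gives the first statement.

Now assume efficiency. Applying (5) in every stage and in `S-WRAP` costs a further $\delta$ in probability. Let $u^\diamond\in K$ have margin $\rho^*$. Hedge has regret $O(\sqrt{n\ln m})$, so for the artificial losses,
$$R_n(u^\diamond)\ge\sum_t\sum_ip_t(i)(\langle c_i,q_t\rangle-\alpha_i)+n\rho^*\ge n\big(\rho^*-\operatorname{mar}(\bar q)\big)-\widetilde O(\sqrt n).$$
Theorem 2 gives
$$n\big(\rho^*-\operatorname{mar}(\bar q)\big)+V_n\le\widetilde O(d^{10}\sqrt{\Gamma n}).$$
Both terms on the left are nonnegative, and the hidden logarithms involve $n$ rather than $T$.

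The first term shows that the search ends with $n=\widetilde O(d^{20}\Gamma/(\rho^*)^2)$. Summing the second term over the stages gives the violation bound. If the horizon ends during the search, extend the search fictitiously, which can only increase the violation.

At termination, $1/\hat\rho\le\sqrt n=\widetilde O(d^{10}\sqrt\Gamma/\rho^*)$. Theorem 4 then bounds the later regret by $\widetilde O(d^{20}\Gamma\sqrt T/\rho^*)$. The search contributes at most $2\min\{T,2n\}\le2\sqrt{2nT}$, which is within this bound. ∎

## F Omitted proofs of the lower bounds

**Proof of Theorem 6.** Write $\rho=\rho^*$. Take two policies with Bernoulli costs and threshold $1/2$. Their means are $(1/2-\rho,\,1/2+3\rho)$ in the first environment, and are swapped in the second.

If the second policy has probability $p$, the two violations are $\rho[4p-1]^+$ and $\rho[3-4p]^+$. They sum to at least $2\rho$.

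Let $n=\lfloor1/(172\rho^2)\rfloor$. Each episode contributes at most $86\rho^2$ to the KL divergence between the environments. By Pinsker's inequality, the laws of the first $n$ episodes are within total variation $1/2$.

Let $E$ be the event that these episodes have total violation at least $n\rho$ when evaluated in the first environment. On its complement, the same holds for the second. Since $\mathbb P_1(E)+\mathbb P_2(E^c)\ge1/2$ and $n\rho\ge1/(344\rho)$, the claim follows. ∎

**Proof of Theorem 7.** Let $\Pi=\{\pi^\diamond\}\cup[0,1]$. Features are deterministic pairs (loss, cost), and the cost threshold is $0$.

A member of the family is a chain of distinct labels $\pi^1=0,\pi^2,\dots,\pi^N$. The trajectory of $\pi^j$ reveals $\pi^{j+1}$. The baseline has features $(1/2,-1/2)$, the last label has $(-N/T,0)$, and all other policies have $(0,0)$.

Following the chain and then staying at its end is safe and has regret at most $N^2/T\le\sqrt T$. The base algorithm does this if the last label is optimal for its objective. Otherwise it plays the better of $\pi^\diamond$ and $\pi^1$. Its score is at most $N+2\sqrt T$, so $\mathcal B\le4N$.

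Now draw $\pi^2,\dots,\pi^N$ independently and uniformly, and consider a learner with the guarantee of Theorem 3. Almost surely, $P_t(\pi^j)=0$ until $\pi^{j-1}$ has been executed. Let $\mathcal T_j$ consist of the episodes after the first execution of $\pi^{j-1}$, up to and including the first execution of $\pi^j$, with $\mathcal T_1$ starting at episode 1. These sets are disjoint. Let $p$ be the probability that $\pi^N$ is executed.

Change the cost of $\pi^j$ to $1/2$. The modified environment is indistinguishable from the original until $\pi^j$ is executed, and safety in it requires $P_t(\pi^\diamond)\ge P_t(\pi^j)$. So in the original environment, this inequality holds throughout $\mathcal T_j$ with probability at least $1-\delta$. Therefore
$$\mathbb E\sum_{t\in\mathcal T_j}P_t(\pi^\diamond)\ \ge\ \mathbb E\sum_{t\in\mathcal T_j}P_t(\pi^j)\,\mathbf 1\{P_t(\pi^\diamond)\ge P_t(\pi^j)\}\ \ge\ p-\delta.$$
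Indeed, the middle term is the probability that $\pi^j$ is executed and the inequality holds at its first execution.

Each baseline episode has regret at least $1/2$, and never reaching $\pi^N$ costs an additional $N$. Hence
$$\mathbb ER_T\ge N(p-\delta)/2+N(1-p)\ge N/4.$$
Some fixed chain attains at least this average. ∎

## G Auxiliary results from existing works

**Linear MDPs.** For linear MDPs with dimension $p$, horizon $L$ and deterministic linear rewards in $[0,1]$, Gao et al. (2021) and Wang et al. (2021) give polynomial-time algorithms with $O(pL\log n)$ policy switches over $n$ episodes. Their regret is $\widetilde O(\sqrt{p^3L^4n})$ with high probability.

In a linear CMDP, each objective $\langle\vartheta,\Phi\rangle$ is, after an affine rescaling, a sum of per-step rewards in $[0,1]$ with linear means. As in Stradi et al. (2025), we take the cost noise to be independent of the next state.

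To remove the noise, draw a bit whose mean is the observed reward, append it to the next state, and pay it one step later. If $\varphi$ is the original feature map, the result is a linear MDP with features $(\varphi\otimes\varphi,\text{bit})$ and deterministic rewards. The cited algorithms are therefore $\operatorname{poly}(p,L,m)$-efficient. With $d=pL+m$, this proves Corollary 1(a).

**Eluder-condition classes.** Xiong et al. (2023) obtain $\widetilde O(\sqrt n)$ regret with polylogarithmically many switches for these classes, with deterministic rewards and polynomial dependence on the class parameters. Their examples include linear mixture MDPs, kernelized nonlinear regulators and undercomplete POMDPs. This proves Corollary 1(b).

**PAC learners.** Exploring for $n$ episodes and then committing to the output gives $\mathcal B\le3n+\epsilon T+2\sqrt T$ on $K$. This proves Corollary 1(c).
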